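\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When are threshold policies optimal in a two-stage queueing system with parallel and single server options?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a clearing system in which each of $N\ge2$ servers screens a job and then accompanies it either to a parallel station (rate $\mu_1$) or to a shared single-service station (rate $\mu_2$), where the pair may have to wait. For $N=2$, Lu, Lewis and Pender studied optimal routing at large backlogs. They observed numerically that it is of threshold type in the backlog when $\mu_1\ge\mu_2$.

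We prove that this threshold property holds for all such parameters if and only if $N=2$. With two servers the optimal decision changes at most three times as the backlog grows, whatever the parameters. With four servers there is no bound, even when $\mu_1=\mu_2$. We also give an exact rule for every $N$. If $\mu_2\ge\mu_1$ and the first-stage holding cost is at most that of the parallel station, an explicit index determines the optimal decision, at every backlog, whenever the shared station is free. If $\mu_1\le\mu_2\le2\mu_1$ and a parallel service costs at most twice a shared one, this index and the instruction never to wait form an optimal policy.
\end{abstract}

\section{Introduction}

A finite set of jobs is to be cleared by $N$ identical servers. A server first screens a job and then takes it to one of two stations. Station 1 can serve any number of server-job pairs at once. Station 2 serves one pair at a time, and a server that queues there cannot screen another job. Lu, Lewis and Pender \cite{LLP} introduced this model with $N=2$. Their motivation includes telehealth, where a nurse either treats a patient alone or waits with the patient for a physician.

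The simplest instruction one could give such a server is a threshold on the backlog, the number of jobs not yet started. For two servers, \cite{LLP} proves that a threshold policy is optimal when the second-stage rates are equal. For unequal rates, its results concern sufficiently large backlogs, or parameters for which the decision does not depend on the backlog. Its numerical study points to thresholds in two further cases: in all states when Station 2 is slower, and in states where Station 2 is free when it is faster. Neither is proved there. As that paper shows, the difference of value functions that determines the decision need not be monotone, and one of its main inequalities fails with three servers. Its authors expect the qualitative picture to survive with more servers, and list this extension as their first open direction.

We prove both numerical observations for two servers. We then show that they behave very differently when servers are added.
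\begin{itemize}
\item When Station 2 is slower, the threshold property fails for \emph{every} $N\ge3$. With four servers the optimal decision can reverse arbitrarily many times, even at equal rates. Thus the equal-rate theorem of \cite{LLP} does not extend either, and allowing a fixed number of thresholds does not repair it.
\item When Station 2 is faster and free, a threshold is optimal for every $N$, under a condition on the parameters that covers the whole numerical study of \cite{LLP}. The threshold is given exactly by an index that involves no optimization. In a full-dimensional parameter region we obtain the entire optimal policy.
\end{itemize}

Section \ref{sec:lit} discusses related work. Section \ref{sec:model} gives the model and the results, Section \ref{sec:num} gives examples, and Section \ref{sec:conc} lists what remains open. All proofs are in Appendix \ref{sec:app}.

\section{Literature review}\label{sec:lit}

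The closest work is \cite{LLP}, from which we take the model, the threshold terminology, and the practice of expanding the two-server value differences in terms of one another. If the decision is made when a job is first picked up, the model has a single stage and a monotone policy is optimal \cite{Lu}. Two-stage clearing systems with two flexible servers are also studied in \cite{ADZ,SW}. There the control allocates servers to stages, and a server is not tied to its job.

Threshold results for queues are commonly proved by propagating convexity and supermodularity through the optimality equations \cite{Hajek,Koole}. Passing from two servers to more is a familiar difficulty. For the slow-server problem, the two-server theorem of \cite{LK} was extended to one fast and two identical slow servers only recently \cite{Wang}. In the present model the obstacle is not one of technique, since the threshold property itself is lost.

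The backlog acts as a planning horizon. Turnpike theorems \cite{Shapiro,LP} show that, for long horizons, optimal first decisions are among those optimal for the infinite horizon. They leave room for oscillation between tied decisions, and our four-server construction produces such an oscillation.

Three known ideas enter the proofs. The derivative of expected flow time with respect to a machine's release time is the expected number of jobs that the machine processes; we take this from Weber, Varaiya and Walrand \cite{WVW}. Our index is a one-step look-ahead rule, in the spirit of the monotone case of optimal stopping \cite{CRS}. Finally, we use the standard device of subtracting a potential from the value function.

\section{Model description and main results}\label{sec:model}

Screening takes place at Station 0. Service times at Station $a\in\{0,1,2\}$ are independent and exponential with rate $\mu_a$, and $X_a$ denotes such a variable. Each job at Station $a$, waiting or in service, costs $h_a$ per unit time. Service is non-preemptive, Station 2 is first-come-first-served, and a server that finishes a job immediately starts a waiting job if there is one. There are $N\ge2$ servers and no arrivals. All parameters are positive, except where we explicitly set $h_0=0$. Write
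\[
c_a=\frac{h_a}{\mu_a},\qquad \delta=c_1-c_2,\qquad \Delta=\frac1{\mu_1}-\frac1{\mu_2}.
\]

A \emph{state} is $x=(m,k,\ell)\in\mathbb Z_+^3$ with $k+\ell\le N$. Its coordinates count the jobs at Stations 0, 1 and 2, and $e_0,e_1,e_2$ are the corresponding unit vectors. Of the $m$ jobs at Station 0, $j=\min\{m,N-k-\ell\}$ are in service. The minimal expected cost $v$ of clearing the system satisfies $v(0,0,0)=0$ and
\begin{align}
(j\mu_0+k\mu_1+\mu_2\one_{\ell>0})\,v(x)
&=mh_0+kh_1+\ell h_2+j\mu_0\,\bar v(x)\notag\\
&\quad+k\mu_1v(x-e_1)+\mu_2\one_{\ell>0}\,v(x-e_2),\label{eq:bellman}
\end{align}
where $\bar v(x)=\min_{a=1,2}v(x-e_0+e_a)$. This is a finite recursion, so $v(x)$ is continuous in the parameters, including at $h_0=0$.

A \emph{decision} is described by the vector $y=(m,k,\ell)$, with $k+\ell<N$, that counts all jobs except the one being routed. It is \emph{free} if $\ell=0$ and \emph{blocked} otherwise. Put
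\[
D(y)=v(y+e_1)-v(y+e_2).
\]
Station 2 is optimal if $D(y)\ge0$, and Station 1 is optimal if $D(y)\le0$. We call $(k,\ell)$ the \emph{configuration}. When all servers are busy and the \emph{backlog} of waiting jobs is $i\ge0$, the relevant difference is
\[
D_i(k,\ell)=D(i+N-1-k-\ell,\,k,\,\ell).
\]
In the notation of \cite{LLP}, this is the decision at $(i,N-k-\ell,k,\ell)$.

An optimal policy is one that is optimal from every state. In a given configuration, a stationary policy \emph{switches} at $i$ if its actions at backlogs $i$ and $i+1$ differ. It is of \emph{Station-$a$ threshold type}, with threshold $i'\in\mathbb Z_+\cup\{\infty\}$, if it chooses Station $a$ exactly when $i<i'$.

\subsection{Main results}

Consider a free decision with backlog $i$ and configuration $(k,0)$. Imagine that the deciding server is held for an independent time $X_1+X_2$, and that every job routed from now on goes to Station 1. The \emph{index} $\nu_i(k)$ is the expected number of the $i$ waiting jobs that this server would then start. It does not depend on the holding costs.

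\begin{theorem}\label{thm:index}
Let $N\ge2$ and $\mu_2\ge\mu_1$. Suppose that
\begin{equation}\label{eq:H}
\mu_2\le2\mu_1,\qquad\text{or}\qquad \frac{h_2}{\mu_2}\le\frac{h_1}{\mu_1},\qquad\text{or}\qquad \frac{h_0}{\mu_1}\le\frac{h_2}{\mu_2}.
\end{equation}
This holds, in particular, whenever $h_0\le h_1$.
\begin{enumerate}
\item At a free decision it is optimal to choose Station 2 if
\begin{equation}\label{eq:rule}
\frac{h_2+h_0\,\nu_i(k)}{\mu_2}\le\frac{h_1+h_0\,\nu_i(k)}{\mu_1},
\end{equation}
and Station 1 otherwise. The index is nondecreasing in $i$ and satisfies $|\nu_i(k)-i/N|\le1$. Hence the rule is of Station-1 threshold type.
\item If $\mu_2\le2\mu_1$ and $c_1\le2c_2$, then Station 1 is optimal at every blocked decision. Together with Statement 1, this specifies an optimal policy completely.
\end{enumerate}
\end{theorem}

When no job is waiting, the index is $0$, whether or not all servers are busy. Rule \eqref{eq:rule} charges the current job for itself and for the $\nu_i(k)$ jobs that it delays. It ignores the effect of the decision on later opportunities to use Station 2. That effect is not zero, but the theorem shows that it never reverses the decision.

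\begin{theorem}\label{thm:two}
Let $N=2$.
\begin{enumerate}
\item If $\mu_1\ge\mu_2$, some optimal policy is of Station-2 threshold type in every configuration. If moreover $\mu_1>\mu_2$ and $\delta>0$, let
\[
i_0=\max\left\{1,\left\lceil\frac{2\delta}{h_0|\Delta|}-\frac{\mu_1+\mu_2}{2\mu_0+\mu_1+\mu_2}\right\rceil\right\}.
\]
Its threshold is $i_0-1$ or $i_0$ in configuration $(0,0)$, and $i_0$ or $i_0+1$ in configuration $(1,0)$.
\item If $\mu_1<\mu_2$, some optimal policy follows \eqref{eq:rule} at free decisions and switches at most three times in the blocked configuration $(0,1)$. Condition \eqref{eq:H} is not needed.
\end{enumerate}
\end{theorem}

An example in \cite{LLP} has three switches, so the last bound is attained; see Section \ref{sec:num}.

\begin{theorem}\label{thm:fail}
The following hold with more than two servers.
\begin{enumerate}
\item For every $N\ge3$ there is a nonempty open set of positive parameters, with $\mu_1>\mu_2$, on which
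\[
D_0(0,1)>0,\qquad D_1(0,1)<0,\qquad D_2(0,1)>0.
\]
\item Let $N=4$, $\mu_1=\mu_2=h_2=1$ and $h_0=0$. For every sufficiently small $\mu_0$ there is an $h_1=3+\frac{23}{8}\mu_0+O(\mu_0^2)$ such that $D_i(1,2)$ is positive for infinitely many $i$ and negative for infinitely many $i$.

Consequently, for every $K$ there is an open set of positive parameters, containing points with $\mu_1=\mu_2$, on which every optimal policy switches at least $K$ times in configuration $(1,2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $N\ge2$. A policy of threshold type in every configuration is optimal for all parameters with $\mu_1\ge\mu_2$ if and only if $N=2$.
\end{corollary}

The two parts of Theorem \ref{thm:fail} have different causes. In the first, Station 2 is very slow, and joining its queue insures against its becoming idle. With a backlog of one, a job sent to Station 1 brings the system so close to the end that idleness becomes slightly cheaper. The insurance is then not worth buying, although with a backlog of two it is.

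The second part comes from delayed negative feedback. Congestion diverts servers to Station 1. While they are there, fewer servers are screening, so Station 2 receives less traffic and the congestion overshoots downward. The effect of one decision on later ones is a damped oscillation. Near indifference, its phase at the end of the backlog determines the decision.

\section{Numerical examples}\label{sec:num}

The following values come from short recursions. No proof relies on them.

For $N=2$, $(\mu_0,\mu_1,\mu_2)=(10,10,8)$ and $(h_0,h_1,h_2)=(0.1,1,0.5)$, Theorem \ref{thm:two} gives $i_0=30$. The threshold reported in \cite{LLP} for configuration $(1,0)$ is $31$. For their example with rates $(0.1,10,18)$ and costs $(0.1,1,0.8824)$, Lemma \ref{lem:rec} gives
\[
10^4D_i(0,1)\approx19.6,\ -2.0,\ 6.3,\ 0.7,\ -4.9\qquad(i=0,\dots,4),
\]
which reproduces their three switches.

For $N=3$, take rates $(20,10,1)$ and costs $(0,30.4,1)$. Let $W_m(k,\ell)=v(m,k,\ell)-m-kc_1-\ell(\ell+1)/2$. Then $D_i(0,1)=1.04+W_{i+1}(1,1)-W_{i+1}(0,2)$, and \eqref{eq:bellman} gives Table \ref{tab:three}. The signs persist for small $h_0>0$.

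\begin{table}[htbp]
\centering
\caption{Failure of the threshold property with three servers.}\label{tab:three}
\begin{tabular}{|c|c|c|r|c|}
\hline
$i$&$W_{i+1}(1,1)$&$W_{i+1}(0,2)$&$D_i(0,1)$&Optimal station\\\hline
0&0.952381&1.950113&$0.042268$&2\\
1&2.811435&3.851886&$-0.000451$&1\\
2&4.710133&5.749993&$0.000140$&2\\\hline
\end{tabular}
\end{table}

For the four-server example with small $\mu_0$, iterating \eqref{eq:limit} gives Station 2 at $i=2,3$, Station 1 at $i=4,\dots,10$, and Station 2 again at $i=11$. The cost differences in both counterexamples are small. They rule out structural theorems, but they do not show that threshold heuristics perform badly.

\section{Conclusions}\label{sec:conc}

When the shared station is no faster than the parallel one, threshold optimality holds for all parameters only with two servers. When it is faster and \eqref{eq:H} holds, free decisions have an exact index solution for any number of servers. We leave three questions open.
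\begin{enumerate}
\item \textbf{The remaining free decisions.} For $N\ge3$ we do not know whether \eqref{eq:rule} is optimal when \eqref{eq:H} fails, that is, when $\mu_2>2\mu_1$ and $h_1<\mu_1c_2<h_0$. Nor do we know whether free decisions are of threshold type when $\mu_1>\mu_2$. Our counterexamples are at blocked decisions.
\item \textbf{Thresholds in the downstream queue.} Our examples do not exclude monotonicity in $\ell$ at a fixed backlog.
\item \textbf{The price of a threshold.} It would be useful to bound the loss of the best threshold policy uniformly in $N$.
\end{enumerate}

\appendix
\section{Appendix}\label{sec:app}

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The words ``increase'' and ``decrease'' are used in the weak sense.

\subsection{Preliminaries for Theorem \ref{thm:index}}

In this subsection and the next, $\mu_2\ge\mu_1$. Let $v^1$ be the cost of always choosing Station 1, and let
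\[
r(y)=v^1(y+e_1)-v^1(y+e_2)
\]
be the saving from using Station 2 once. Write $(m,k)\succeq(m',k')$ if $m\ge m'$ and $m+k\ge m'+k'$. A function of $(m,k)$ is \emph{monotone} if it preserves this order.

The always-Station-1 system can be constructed as follows. The \emph{release time} of a server at Station 1 or 2 is the time at which its current job leaves. All other servers have release time $0$. Give each server an independent renewal sequence that begins at its release time and has increments distributed as $X_0+X_1$. The $m$ jobs begin screening at the $m$ smallest points of these sequences, with time $0$ for those already in service. Let $S(x)$ be the expected sum of these $m$ points and $T(x)$ the expectation of the largest. The \emph{share} of a server is the expected number of them that belong to it. Then
\begin{equation}\label{eq:v1}
v^1(x)=m(c_0+c_1)+kc_1+\tfrac12\ell(\ell+1)c_2+h_0S(x).
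\end{equation}
Three facts follow directly from the construction.
\begin{enumerate}[label=(F\arabic*)]
\item Releasing a group of servers earlier decreases $S$ and $T$, increases the total share of the group, and decreases the share of each other server.
\item If a group is delayed by $t$, the sum of the $m$ smallest points is Lipschitz in $t$. Its derivative is the number of those points belonging to the group. We combine this with $\E\varphi(X)-\varphi(0)=\E\varphi'(X)/\mu$ for $X$ exponential with rate $\mu$.
\item A server released at $0$ takes a job at once and is next available at $X_0+X_1$. By (F1), changing its release time to $X_1$ and $m$ to $m-1$ therefore decreases $T$, and decreases the share of every other server with a positive release time.
\end{enumerate}

Let $\nu(m,k)$ be the share of a server released at $X_1+X_2$ when $k$ others are at Station 1 and the remaining $N-1-k$ are released at $0$. Thus $\nu_i(k)=\nu(i+N-1-k,k)$. Define $\nu^a(m,k)$ in the same way with release time $X_a$. Put $\tau=1/\mu_0+1/\mu_1$ and $\hat k=\min\{k,N-1\}$.

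\begin{lemma}\label{lem:share}
The following statements hold.
\begin{enumerate}
\item $r(m,k,0)=\delta+h_0\Delta\nu(m,k)$. The function $\nu$ is monotone, and
\[
\frac{m+k+1-N}{N}-1\le\nu(m,k)\le\frac mN.
\]
\item $\Delta\nu(m-1,0)\ge\Delta m/N-1/\mu_1$ for $m\ge1$.
\item At a blocked decision, $r(m,k,\ell)\le c_1-2c_2+h_0\Delta m/N$. If $\mu_2\le2\mu_1$, then $r(m,k,\ell)\le c_1-2c_2$.
\item If $x=(m,k,\ell)$ and $k+\ell<N$, then $S(x+e_1)-S(x)\ge\nu(m,k)/\mu_1$. For any state $x=(m+1,k,\ell)$, we have $S(x)-S(x-e_0)\ge\tau\nu(m,\hat k)-1/\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Statement 1]
The function $e^{-\mu_1t}-e^{-\mu_2t}$ is $\Delta$ times the density of $X_1+X_2$. Hence $\E\varphi(X_1)-\E\varphi(X_2)=\Delta\E\varphi'(X_1+X_2)$, and (F2) with \eqref{eq:v1} gives the formula for $r$.

By (F1) and (F3), $\nu$ decreases under the moves $(m,k)\to(m,k-1)$ and $(m,k)\to(m-1,k+1)$. These moves generate the order within $0\le k\le N-1$: first bring $k$ to its target, and then use the moves in pairs, in whichever order is feasible. So $\nu$ is monotone.

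Delaying all other servers to independent copies of $X_1+X_2$ gives $\nu\le m/N$ by symmetry. Applying (F3) to every server released at $0$ gives, again by symmetry,
\begin{equation}\label{eq:nu1}
\nu^1(m,k)\ge(m+k+1-N)/N.
\end{equation}
Deleting the first point of a server released at $X_1$ lowers its share by at most one. Its new release time is stochastically larger than $X_1+X_2$. Hence $\nu\ge\nu^1-1$.
\end{proof}

\begin{proof}[Proof of Statement 2]
By (F2), $\Delta\nu=\nu^1/\mu_1-\nu^2/\mu_2$. Now use $\nu^1(m-1,0)\ge m/N-1$, from \eqref{eq:nu1}, and $\nu^2(m-1,0)\le m/N$, from (F1) and symmetry.
\end{proof}

\begin{proof}[Proof of Statement 3]
By \eqref{eq:v1}, $r(y)=c_1-(\ell+1)c_2+h_0[S(y+e_1)-S(y+e_2)]$. In $y+e_1$, postpone the routed job's service until the $\ell$ jobs at Station 2 have left. This increases $S(y+e_1)$. Until then the two systems evolve identically, and at that time they are $y'+e_1$ and $y'+e_2$ for a free decision $y'$ with $m'\le m$. Statement 1 gives $S(y+e_1)-S(y+e_2)\le\Delta m/N$.

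Now let $\mu_2\le2\mu_1$, so that $\bar\mu=\mu_2/(\ell+1)\le\mu_1$. Consider the deciding server and the $\ell$ servers at Station 2. Let $s$ be the share each would have if their release times were independent exponentials of rate $\bar\mu$. The spacings of the order statistics of at most $\ell+1$ such variables are independent exponentials with rates at most $\mu_2$. The successive departures from Station 2 can therefore be coupled to precede these order statistics.

In $y+e_2$, the service in progress at Station 2 delays all $\ell+1$ servers, and setting its duration to zero gives the state $y$. By (F2) and (F1),
\[
S(y+e_2)-S(y)\ge(\ell+1)s/\mu_2=s/\bar\mu.
\]
In $y+e_1$, slow the routed job to rate $\bar\mu$. The share of its server is then at most $s$, so $S(y+e_1)-S(y)\le s/\bar\mu$. Thus $S(y+e_1)\le S(y+e_2)$.
\end{proof}

\begin{proof}[Proof of Statement 4]
By (F2) and (F1), $S(x+e_1)-S(x)\ge\nu^1(m,k)/\mu_1$, and $\nu^1\ge\nu$. For the second claim, which is trivial when $m=0$, (F1) and (F3) give
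\[
S(x)-S(x-e_0)=T(x)\ge T(m+1,\hat k,0)\ge T(m,\hat k+1,0).
\]
In the last state, follow one server from Station 1 until the last job starts. On average it completes $\nu^1=\nu^1(m,\hat k)$ services at Station 1 and at least $\nu^1-1$ at Station 0. The expected time it spends at a station is the expected number of completions divided by the rate. Hence $T(m,\hat k+1,0)\ge\nu^1/\mu_1+(\nu^1-1)/\mu_0$.
\end{proof}

For a state $x$ with $m\ge1$, let $Y(x)$ be the next decision. Its law does not depend on the policy. The gain $G=v^1-v$ vanishes when $m=0$ and otherwise satisfies
\begin{equation}\label{eq:G}
G(x)=\E\max\{G(Y+e_1),\ r(Y)+G(Y+e_2)\},\qquad Y=Y(x).
\end{equation}
Our candidate for $G$ is defined by $g(0,k,\ell)=0$ and
\[
g(x)=\E f(Y(x)),\qquad
f(y)=\begin{cases}r(y)^++g(y+e_2)&\text{if $y$ is free,}\\ g(y+e_1)&\text{if $y$ is blocked.}\end{cases}
\]
Thus $g$ is the expected sum of $r^+$ over the free decisions when Station 2 is used exactly when it is free.

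\begin{lemma}\label{lem:g}
The following statements hold.
\begin{enumerate}
\item The functions $g(\cdot,\cdot,\ell)$, for each $\ell$, and $f(\cdot,\cdot,0)$ are monotone.
\item $g(y+e_2)\le g(y)\le g(y+e_1)$ for every decision $y$.
\item If $y$ is free, then $g(y+e_1)\le f(y)$. If also $r(y)\le0$, then $f(y)=0$.
\item If $\delta<0$ and $x=(m+1,k,\ell)$, then $g(x)-g(x-e_0)\le r(m,\hat k,0)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two couplings of processes started from $(m,k)\succeq(m',k')$.

First let $\ell\ge1$. Until the next departure from Station 2, at an independent exponential time $\sigma$, all jobs go to Station 1. Hence
\begin{equation}\label{eq:gsigma}
g(m,k,\ell)=\E\,g(m_\sigma,k_\sigma,\ell-1),\qquad (m_\sigma,k_\sigma)\preceq(m,k).
\end{equation}
Before $\sigma$, each transition lowers exactly one of $m$ and $m+k$ by one, at rates $j\mu_0$ and $k\mu_1$ respectively. If $m=m'$, then $k\ge k'$, so $j\le j'$. If $m+k=m'+k'$, then $k\le k'$. Whenever a coordinate is tied, it thus falls at least as fast in the smaller process. The two processes can therefore be kept ordered.

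Next let $\ell=0$ and $m'\ge1$. Until the next decision, $m$ is fixed and $m+k$ descends by unit steps. At each level it stops with probability $j\mu_0/(j\mu_0+k\mu_1)$. At a common level we have $k\le k'$ and $j\ge j'$, so the larger process is at least as likely to stop. The next decisions can therefore be coupled to be ordered.

Statement 1 follows by induction on the largest first coordinate allowed. Suppose $g$ is monotone for $m<M$. Then so is $f(\cdot,\cdot,0)$, by Lemma \ref{lem:share}. The second coupling, with $g\ge0$ when $m'=0$, shows that $g(\cdot,\cdot,0)$ is monotone for $m\le M$. The first coupling and \eqref{eq:gsigma} extend this to each $\ell$ in turn.

Statement 2 follows from \eqref{eq:gsigma} and Statement 1. For Statement 3, every free decision after $y$ is $\preceq y$, whichever actions are taken. Now use the monotonicity of $f$ and $r$.

For Statement 4, run the system from $x$ and from $x-e_0$. The two copies can make identical transitions as long as the first has a waiting job. If it runs out of waiting jobs before its first free decision, it earns nothing, since then $r=\delta<0$ at all its free decisions. Otherwise the copies reach free decisions $y$ and $y-e_0$, with $y\preceq(m,\hat k)$. From the state $y$, the next decision is $\preceq y-e_0$. Therefore
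\[
f(y)=r(y)^++g(y+e_2)\le r(y)^++g(y)\le r(m,\hat k,0)^++f(y-e_0).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:verify}
Let $\bar m\le\infty$, and suppose that $r\le0$ at all blocked decisions with $m<\bar m$. Then $v=v^1-g$ at all states with $m\le\bar m$. At free decisions with $m\le\bar m$, we have $D\ge0$ if $r\ge0$, and $D=r$ if $r\le0$. At blocked decisions with $m\le\bar m$, we have $D\le r$.
\end{proposition}

\begin{proof}
By Statements 2 and 3 of Lemma \ref{lem:g}, $f(y)=\max\{g(y+e_1),r(y)+g(y+e_2)\}$ at every decision with $m<\bar m$. Induction on $m$ in \eqref{eq:G} gives $G=g$. Then $D(y)=r(y)+g(y+e_2)-g(y+e_1)$, and the same two statements give the remaining claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:index}}

At large backlogs it may be worth waiting for Station 2, and then Proposition \ref{prop:verify} no longer applies. The next proposition carries the conclusion to larger $m$ without identifying the blocked decisions.

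For $\mu_2>\mu_1$, put $\lambda=-\delta/\Delta$ and $\bar c=(h_1+\lambda)/\mu_1=(h_2+\lambda)/\mu_2$. At free decisions, $r=\Delta(h_0\nu-\lambda)$. Let $P(x)=v(x+e_1)-v(x)$ and $Q(x)=v(x)-v(x-e_0)$. Consider the following assertions, each for all admissible $k$ and $\ell$:
\[
(\mathrm P_m)\ \ P(m,k,\ell)\ge\bar c,\qquad
(\mathrm Q_m)\ \ Q(m,k,\ell)\ge\bar c+\frac{\lambda}{\mu_0},\qquad
(\mathrm D_m)\ \ D(m,k,0)\ge0.
\]

\begin{proposition}\label{prop:prop}
Let $\mu_2>\mu_1$ and $m\ge1$.
\begin{enumerate}
\item If $\lambda\le0$ or $m\ge N$, then $(\mathrm P_{m-1})$ and $(\mathrm Q_m)$ imply $(\mathrm P_m)$.
\item $(\mathrm D_{m-1})$ and $(\mathrm P_m)$ imply $(\mathrm D_m)$.
\item If $m\ge N$, then $(\mathrm Q_m)$ implies $(\mathrm Q_{m+1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each part subtracts two instances of \eqref{eq:bellman} and uses induction on $k+\ell$.

For Statement 1, let $j$ and $j+\iota$ be the numbers of jobs being screened in $x+e_1$ and in $x$. Then $\iota\in\{0,1\}$, with $\iota=1$ if $m\ge N$. With $\Lambda=(j+\iota)\mu_0+(k+1)\mu_1+\mu_2\one_{\ell>0}$,
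\begin{align*}
\Lambda P(x)&=h_1+j\mu_0[\bar v(x+e_1)-\bar v(x)]+\iota\mu_0[v(x+e_1)-\bar v(x)]\\
&\quad+k\mu_1P(x-e_1)+\mu_2\one_{\ell>0}P(x-e_2).
\end{align*}
The first bracket is at least $\bar c$ by $(\mathrm P_{m-1})$. The second is at least $Q(x+e_1)$. Since $h_1=\mu_1\bar c-\lambda$, the right side is at least $\Lambda\bar c+(\iota-1)\lambda\ge\Lambda\bar c$.

For Statement 2, let $y=(m,k,0)$ and $j=\min\{m,N-k-1\}$. Then
\begin{align}
(j\mu_0+k\mu_1+\mu_2)D(y)&=\big[h_1-h_2+(\mu_2-\mu_1)P(y)\big]+k\mu_1D(y-e_1)\notag\\
&\quad+j\mu_0[\bar v(y+e_1)-\bar v(y+e_2)].\label{eq:Deq}
\end{align}
The first bracket is nonnegative because $h_2-h_1=(\mu_2-\mu_1)\bar c$. If $j\ge1$, then $(\mathrm D_{m-1})$ gives $\bar v(y+e_1)=v(m-1,k+1,1)\ge\bar v(y+e_2)$.

For Statement 3, the states $x=(m+1,k,\ell)$ and $x-e_0$ have the same transition rates. Thus $Q(x)$ is at least a weighted average of $\bar v(x)-\bar v(x-e_0)$, $Q(x-e_1)$ and $Q(x-e_2)$. The first of these is at least $\bar c+\lambda/\mu_0$ by $(\mathrm Q_m)$.
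\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Inequality \eqref{eq:rule} says that $r\ge0$, and the properties of the index are in Lemma \ref{lem:share}. The following cases cover \eqref{eq:H}.

\smallskip\noindent\textbf{Case 1: $\mu_2\le2\mu_1$ and $c_1\le2c_2$.}
By Statement 3 of Lemma \ref{lem:share}, Proposition \ref{prop:verify} applies with $\bar m=\infty$. This proves both statements of the theorem.

\smallskip\noindent\textbf{Case 2: $\delta\ge0$.}
Here $r\ge0$ at every free decision, so we need $(\mathrm D_m)$ for all $m$. We have $D(0,k,0)=\delta$. If $\mu_1=\mu_2$, the first bracket in \eqref{eq:Deq} is $h_1-h_2\ge0$, and the induction goes through directly. Otherwise $\lambda\le0$ and $\bar c\le c_2\le c_1=P(0,k,\ell)$. By Proposition \ref{prop:prop}, it suffices to prove $Q(x)\ge c_2$.

In $x$, mark the last waiting job, or any job being screened if none is waiting. Let the system $x-e_0$ follow an optimal policy for $x$ by simulating the marked job. That job holds a server only when no other job is waiting. Hence all other jobs start and are routed at the same times as in $x$, and they leave no later. The saving is at least the expected cost of the marked job, which is at least $\min\{c_1,c_2\}=c_2$.

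\smallskip\noindent\textbf{Case 3: $\delta<0$, $\mu_2>\mu_1$ and $h_0/\mu_1\le c_2$.}
Let
\begin{equation}\label{eq:mstar}
m^*=\min\{m:r(m,0,0)\ge0\}.
\end{equation}
This is finite by Lemma \ref{lem:share}, and $m^*\ge N$ because $\nu(m,0)=0$ for $m<N$. At a blocked decision with $m\le m^*$, Statements 3 and 2 of Lemma \ref{lem:share} give
\[
r\le\delta-c_2+h_0\Delta m^*/N\le r(m^*-1,0,0)+h_0/\mu_1-c_2<0.
\]
So Proposition \ref{prop:verify} applies with $\bar m=m^*+1$. It proves the rule for $m\le m^*$, including $(\mathrm D_{m^*})$.

Let $x=(m^*,k,\ell)$ with $k+\ell<N$, and write $\nu=\nu(m^*,k)\ge\lambda/h_0$. By Statements 1 and 4 of Lemma \ref{lem:g} and the monotonicity of $r$,
\[
g(x+e_1)-g(x)\le g(x+e_1)-g(x+e_1-e_0)\le r(m^*,k,0).
\]
Using \eqref{eq:v1} and Statement 4 of Lemma \ref{lem:share}, we get
\[
P(x)\ge c_1+h_0\nu/\mu_1-\Delta(h_0\nu-\lambda)=\bar c+(h_0\nu-\lambda)/\mu_2\ge\bar c.
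\]
Similarly, for $x=(m^*+1,k,\ell)$ and $\nu=\nu(m^*,\hat k)$,
\[
Q(x)\ge c_1+h_0\tau\nu-\Delta(h_0\nu-\lambda)=\bar c+\lambda/\mu_0+(\tau-\Delta)(h_0\nu-\lambda).
\]
Thus $(\mathrm P_{m^*})$ and $(\mathrm Q_{m^*+1})$ hold. Proposition \ref{prop:prop} now gives $(\mathrm D_m)$ for all $m\ge m^*$. Since $r\ge0$ at these free decisions, the rule is optimal there too.
\end{proof}

\subsection{Preliminaries for Theorem \ref{thm:two}}

Let $N=2$. Write $A_i=D(i,1,0)$, $B_i=D(i+1,0,0)$ and $C_i=D(i,0,1)$ for the three differences at backlog $i$. Note that $B_{-1}=\delta$. Put
\[
p=\frac{\mu_2}{\mu_1+\mu_2},\quad q=1-p,\quad p_a=\frac{\mu_0}{\mu_0+\mu_a},\quad \gamma=p_2-p_1,\quad w=1-p_1-q\gamma,
\]
\[
\omega=\frac{\mu_1+\mu_2}{2\mu_0+\mu_1+\mu_2},\qquad d_t=\delta+\frac{th_0\Delta}2,\qquad
\alpha_i=qd_i-c_2-\frac{ih_0}{2\mu_2}=q\delta-c_2-\frac{iqh_0}{\mu_2}.
\]
Then $0<w<1$, and direct calculation gives
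\begin{equation}\label{eq:ident}
\gamma=-w\omega\mu_0\Delta,\qquad p\gamma=w\,\frac{1-\omega}2\Big(1-\frac{\mu_2}{\mu_1}\Big).
\end{equation}
Finally, let $\psi_0=w\delta$ and $\psi_i=wd_{i+\omega}$ for $i\ge1$.

\begin{lemma}\label{lem:rec}
For all parameters and all $i\ge0$,
\begin{align}
A_i&=pd_i+qB_{i-1},\qquad C_i=\alpha_i+pB_{i-1},\label{eq:AC}\\
B_i&=\psi_i-\gamma(pB_{i-1}^++qB_{i-1}^-)-p_1A_i^-+p_2C_i^+.\label{eq:B}
\end{align}
If $A_i\ge0$ and $B_{i-1}\ge0$, then
\begin{equation}\label{eq:V}
C_{i+1}=a_i+p(p_1C_i^++\gamma C_i^-),\qquad a_i=\alpha_{i+1}+p\gamma\alpha_i+p\psi_i.
\end{equation}
\end{lemma}

\begin{proof}
Equations \eqref{eq:AC}, which appear in \cite{LLP}, follow from \eqref{eq:bellman} at $(i,2,0)$, $(i,1,1)$ and $(i,0,2)$. Equation \eqref{eq:bellman} also gives
\begin{align*}
v(i+1,1,0)&=\frac{(i+1)h_0+h_1}{\mu_0+\mu_1}+p_1[v(i,1,1)-A_i^-]+(1-p_1)v(i+1,0,0),\\
v(i+1,0,1)&=\frac{(i+1)h_0+h_2}{\mu_0+\mu_2}+p_2[v(i,1,1)-C_i^+]+(1-p_2)v(i+1,0,0),
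\end{align*}
and
\[
v(i,1,1)-v(i+1,0,0)=\frac{ih_0+h_1+h_2}{\mu_1+\mu_2}-\frac{(i+1)h_0}{\min\{i+1,2\}\mu_0}+pB_{i-1}^++qB_{i-1}^-.
\]
Subtract the second equation from the first and insert the third. The terms in $h_1$ and $h_2$ add to $w\delta$. The terms in $h_0$ add to $0$ if $i=0$, and to $-\gamma h_0(i+\omega)/(2\omega\mu_0)$ if $i\ge1$. By \eqref{eq:ident}, this is \eqref{eq:B}. Eliminating $B_{i-1}$ and $B_i$ with \eqref{eq:AC} gives \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}[Proof of Statement 1]
Break ties in favor of Station 1. Here $\gamma\ge0$ and $d_t=\delta-ts$, where $s=\frac{h_0}{2\mu_2}(1-\mu_2/\mu_1)\ge0$. Since $p\le\mu_2/\mu_1$, we have $(1+p)s\le h_0/(2\mu_2)$.

We first show by induction that
\begin{equation}\label{eq:upper}
B_i\le d_i^+\quad(i\ge0),\qquad C_i<d_i^+-s\quad(i\ge1).
\end{equation}
We have $C_0=\delta-c_2\le d_0^+$. For $i\ge1$, the bound $B_{i-1}\le d_i^++s$ gives
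\[
C_i\le d_i^++ps-c_2-h_0/(2\mu_2)<d_i^+-s.
\]
If $C_i\le0$, then $B_i\le\psi_i\le d_i^+$. If $C_i>0$, then $C_i\le d_i$ and $pB_{i-1}\ge C_i-qd_i$, so
\[
B_i\le wd_i-\gamma(C_i-qd_i)+p_2C_i\le(w+q\gamma+p_1)d_i=d_i.
\]
This proves \eqref{eq:upper}. If $\delta\le0$, all three sequences are therefore nonpositive. Assume from now on that $\delta>0$.

\smallskip\noindent\emph{Free decisions.}
Suppose $i\ge1$ and $d_{i+\omega}\le0$. Then $d_i^+\le s$, so $C_i<0$ by \eqref{eq:upper}. Hence $B_i\le\psi_i\le0$ and $A_{i+1}\le0$.

In the other direction, $A_0=\delta>0$ and $B_0=(1-p_2)\delta+p_2C_0^+>0$. We claim that, for $i\ge1$,
\begin{equation}\label{eq:lower}
d_{i+\omega}>0\quad\Longrightarrow\quad B_{i-1}>0\ \text{ and }\ A_i>0.
\end{equation}
This is clear for $i=1$. Suppose it holds at $i$ and that $d_{i+1+\omega}>0$. Then $d_{i+\omega}>s$, so $0<B_{i-1}\le d_{i-1}\le(2+\omega)d_{i+\omega}$. By \eqref{eq:B} and \eqref{eq:ident},
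\[
B_i\ge wd_{i+\omega}\Big(1-\frac{(1-\omega)(2+\omega)}2\Big)>0,
\]
and then $A_{i+1}>0$. This proves \eqref{eq:lower}.

If $s=0$, all $A_i$ and $B_i$ are positive. If $s>0$, then $i_0$ is the first $i\ge1$ with $d_{i+\omega}\le0$. We have shown that $B_i$ is positive for $i\le i_0-2$ and nonpositive for $i\ge i_0$. Likewise $A_i$ is positive for $i\le i_0-1$ and nonpositive for $i\ge i_0+1$. Only one term of each sequence is undetermined, so each has a threshold in the stated range.

\smallskip\noindent\emph{Blocked decisions.}
Suppose that $C_i\le0<C_{i+1}$. Then $i\ge1$, because $B_0\le\delta$ gives $C_1\le C_0$. By \eqref{eq:upper}, $d_{i+1}>s$. By \eqref{eq:lower}, equation \eqref{eq:V} therefore holds at both $i-1$ and $i$. Its second term is nonnegative and the sequence $(a_i)$ is decreasing, so $a_i\le a_{i-1}\le C_i$. Hence
\[
C_{i+1}=a_i-p\gamma C_i\le(1-p\gamma)C_i\le0,
\]
a contradiction.
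\end{proof}

\begin{proof}[Proof of Statement 2]
Now $\gamma<0$. For $\delta\ge0$, Theorem \ref{thm:index} covers the free decisions. Let $\delta<0$, so that every $\alpha_i$ is negative, and define $m^*$ by \eqref{eq:mstar}. The derivation of \eqref{eq:AC} involves no minimization and applies also to $v^1$. Thus $r(m,0,1)=\alpha_m+pr(m,0,0)<0$ for $m<m^*$. Proposition \ref{prop:verify} proves the rule for $m\le m^*$, and in particular $A_{m^*},B_{m^*-1}\ge0$. For $i\ge m^*$, Lemma \ref{lem:share} gives $d_i\ge r(i,0,0)\ge0$, so $\psi_i\ge0$. By \eqref{eq:B} and \eqref{eq:AC}, $A_i,B_{i-1}\ge0$ then implies $A_{i+1},B_i\ge0$. This proves the rule for all $m$.

At blocked decisions choose Station 2 exactly when $C_i>0$. If $\delta\ge0$, put $t=1$. If $\delta<0$, let $t$ be the first index with $C_t>0$; there is nothing to prove if none exists. In this case $t\ge1$ and $B_{t-1}>0$, so $t\ge m^*$. In both cases there is at most one switch before $t$, and \eqref{eq:V} holds for all $i\ge t$.

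The right side of \eqref{eq:V} is now increasing in $C_i$, and $a_{i+1}-a_i$ equals a constant $a$ for $i\ge1$. Hence
\[
C_{i+2}-C_{i+1}=a+\theta_i(C_{i+1}-C_i)\qquad(i\ge t)
\]
with $\theta_i\ge0$. If $a\ge0$, the increments stay nonnegative once one of them is nonnegative, and symmetrically if $a\le0$. So $(C_i)_{i\ge t}$ consists of at most two monotone pieces, which give at most two more switches.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

Both constructions have $h_0=0$. By continuity, any finite number of strict inequalities persist on an open set of positive parameters, including the points obtained by raising only $h_0$ slightly. Auxiliary notation is local to each proof.

\begin{proof}[Proof of Statement 1]
Fix $\mu_0\ge2$, to be chosen later, and put $\kappa=1/\mu_0$. Take
\[
\mu_1=1,\qquad\mu_2=\eps,\qquad h_0=0,\qquad h_1=N/\eps+1-\kappa,\qquad h_2=1,
\]
and let $\eps\to0$. Only finitely many states are involved.

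\smallskip\noindent\textbf{Step 1: a change of costs.}
Let $b=m+\ell$ and
\[
U(x)=v(x)-(h_1-1)k+\kappa m-\frac1\eps\sum_{s=1}^b\min\{s,N\}+\kappa(b-N)^+.
\]
Substitute this in \eqref{eq:bellman} and use $j+k+\ell=\min\{b+k,N\}$. We find that $U$ is the value function of the same controlled process with running cost
\[
\min\{k,(N-b)^+\}+\one_{\ell=0}\min\{b,N\}+\eps\kappa\,\one_{\ell>0,\ b>N}
\]
and with a fee for choosing Station 1. In terms of the value of $b$ before the choice, the fee is $0$ if $b>N$ and $(N-b)/\eps-\kappa$ if $b\le N$. The difference $D$ is unchanged when the fee is included.

The only negative cost is the fee $-\kappa$ at $b=N$. It is paid at most once, and is followed by running cost at rate at least $1$ for an expected time of at least $1$. Hence $U\ge0$, and choosing Station 1 at $b=N$ has cost-to-go at least $1-\kappa$. Also $U$ is bounded as $\eps\to0$. Indeed, always choosing Station 2 incurs no fees, and the only long holding times occur when $j=k=0$, where the running cost is $O(\eps)$.

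\smallskip\noindent\textbf{Step 2: the leading order.}
Let $\mathcal G$ consist of the states with $\ell\ge1$ and $b\ge N$, except those with $\ell=N$ and $b>N$. At the excepted states, $U\ge\kappa$. On $\mathcal G$ we have $U=O(\eps)$. To see this, choose Station 1 exactly when $b>N$. Unless Station 2 completes a service, which has probability $O(\eps)$, the process stays in $\mathcal G$ and reaches $(0,0,N)$ in bounded expected time. There $U=0$.

At a state with $\ell=0$, let $t_0$ be the expected time to the next decision. Let $H_k=1+\frac12+\dots+\frac1k$ be the expected time for $k$ jobs to leave Station 1. Then
\begin{equation}\label{eq:U0}
U\to Nt_0\quad(\ell=0,\ b\ge N),\qquad U\to H_k+\one_{\ell=0}(N-1)t_0\quad(b=N-1).
\end{equation}
In the first case the cost rate is $N$ until the next decision, at which one can enter $\mathcal G$. In the second case the fee rules out Station 1. With probability $1-O(\eps)$, all $m$ jobs then reach Station 2 and Station 1 empties before any departure from Station 2, after which no cost accrues.

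\smallskip\noindent\textbf{Step 3: the first order.}
Describe a state of $\mathcal G$ by $R=b-N$, $j$ and $k$, so that $\ell=N-j-k$. Divide the optimality equation for $U$ by $\eps$ and use \eqref{eq:U0}. Induction along the transitions shows that $J_R(j,k)=\lim U/\eps$ exists and satisfies
\begin{equation}\label{eq:J}
(j\mu_0+k)J_R(j,k)=\rho+kJ_R(j+1,k-1)+j\mu_0\min\{J_{R-1}(j-1,k+1),\,J_R(j-1,k)\}.
\end{equation}
The boundary values are $J_0(0,0)=0$, $J_{-1}=\infty$, and $J_R(0,0)=\infty$ for $R\ge1$. The cost rate is
\[
\rho=\begin{cases}H_k+\one_{\ell=1}(N-1)t_0&\text{if }R=0,\\ \kappa+\one_{\ell=1}Nt_0&\text{if }R\ge1,\end{cases}
\]
where $t_0$ is evaluated just after a departure from Station 2.

When $R=0$ all jobs go to Station 2, so $J_0(j,k)\ge\sum_{s=1}^kH_s/s$, with equality if $\ell\ge2$. This sum is $1$ for $k=1$ and $7/4$ for $k=2$. When $R=1$, one more job must go to Station 1. Therefore
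\begin{equation}\label{eq:J1}
J_1(j,0)\ge1+\kappa^2/j.
\end{equation}

\smallskip\noindent\textbf{Step 4: the three signs.}
Put $n=N-2\ge1$. At the decision with backlog $i$ and configuration $(0,1)$, we have $b=N+i$. Hence $D_0(0,1)\ge1-\kappa-O(\eps)>0$, and
\[
D_i(0,1)/\eps\to J_{i-1}(n,1)-J_i(n,0)\qquad(i\ge1).
\]

Consider $i=1$. When $R=0$, $\ell=1$ and $k\le1$, a departure from Station 2 leaves $N-1$ jobs being screened, so $(N-1)t_0=\kappa$. Starting from $(j,k)=(n,1)$, the expected time to the next decision is strictly less than $\kappa/n$, because the server at Station 1 may return first. Thus $J_0(n,1)<1+\kappa^2/n\le J_1(n,0)$, and $D_1(0,1)<0$ for small $\eps$.

Consider $i=2$, and put $J^*=1+\kappa+\kappa^2\le7/4$. From $R=2$ and $(j,k)=(n,0)$, send the next job to Station 1. Use Station 2 until that job leaves, and then send the next job to Station 1. This gives
\[
J_2(n,0)\le J^*+\kappa^2/n.
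\]
For the other term, \eqref{eq:J} and \eqref{eq:J1} give $J_1(0,1)\ge J^*$ and, for $1\le j\le n$,
\[
(j\mu_0+1)\big(J_1(j,1)-J^*\big)\ge-\kappa^2+\one_{j=n}Nt_0+j\mu_0\min\{0,\,J_1(j-1,1)-J^*\}.
\]
At $j=n$ we have $t_0\ge1/((n+1)\mu_0+1)$. Induction on $j$ yields
\[
J_1(n,1)\ge J^*-n\kappa^3+\frac{(n+2)\kappa^2}{(n+\kappa)(n+1+\kappa)}.
\]
Consequently $J_1(n,1)-J_2(n,0)\ge\kappa^2/(n(n+1))-O(\kappa^3)$. Choose $\mu_0$ so large that this is positive, and then choose $\eps$ small.
\end{proof}

\begin{proof}[Proof of Statement 2]
Write $\mu_0=\eps$ and $h_1=1+\beta$, with $\beta\in[2,2+4\eps]$. Put $W_m(k,\ell)=v(m,k,\ell)-m-kh_1-\ell(\ell+1)/2$ and
\[
\phi_m(k,\ell)=\min\{\beta+W_m(k+1,\ell),\ \ell+W_m(k,\ell+1)\}.
\]
The two entries correspond to Stations 1 and 2. We have $W_0=0$ and $W_m=\Pi_m\phi_{m-1}$, where the stochastic matrix $\Pi_m$ gives the configuration at the next decision. It does not depend on $m$ once $m\ge3$.

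\smallskip\noindent\textbf{Step 1: the choice of $h_1$.}
The next decision has configuration $(0,0)$ with probability $1-O(\eps)$. More precisely, $\Pi_m\phi=\phi(0,0)+\eps(L_m+O(\eps))\phi$, where $I=L_m\phi$ is given by $I(0,0)=0$ and
\begin{equation}\label{eq:L}
(k+\one_{\ell>0})I(k,\ell)=j\,[\phi(k,\ell)-\phi(0,0)]+kI(k-1,\ell)+\one_{\ell>0}I(k,\ell-1),
\end{equation}
with $j=\min\{m,4-k-\ell\}$. In particular, the map $W_{m-1}\mapsto W_m$ contracts the span seminorm by a factor $O(\eps)$. Modulo constants, $W_m$ therefore converges to a fixed point $W_\infty$ that is continuous in $\beta$. Also modulo constants, and uniformly in $m$ and $\beta$,
\[
\phi_m=\min\{\ell,2\}+O(\eps),\qquad W_m=\eps I_m+O(\eps^2),\qquad I_m=L_m\min\{\ell,2\}.
\]
Equation \eqref{eq:L} gives $I_m(k,0)=0$ and the following values.
\[
\begin{array}{c|cccccccc}
(k,\ell)&(0,1)&(1,1)&(2,1)&(0,2)&(1,2)&(2,2)&(0,3)&(1,3)\\\hline
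m=2&2&2&5/3&6&5&35/9&8&13/2\\
m\ge3&3&5/2&2&7&23/4&9/2&9&59/8
\end{array}
\]
Now $D_m(1,2)=\beta-2+W_m(2,2)-W_m(1,3)$ tends to $\beta-2-\frac{23}8\eps+O(\eps^2)$ as $m\to\infty$. By the intermediate value theorem, some $\beta=2+\frac{23}8\eps+O(\eps^2)$ makes this limit exactly zero. Fix this $\beta$.

For small $\eps$ and all $m\ge2$, including $m=\infty$, every other decision is then determined. Station 2 is optimal if $\ell\le1$, and Station 1 is optimal if $\ell=3$. Station 1 is also optimal at $(0,2)$, where the difference is at most $(\frac{23}8-3)\eps+O(\eps^2)$.

\smallskip\noindent\textbf{Step 2: the recursion for the deviation.}
Let $u=W_m-W_\infty$, normalized by $u_{01}=0$. Then $D_m(1,2)=u_{22}-u_{13}$. No job is being screened at $(2,2)$, so $3u_{22}=2u_{12}+u_{21}$. By Step 1, $\phi_m-\phi_\infty$ equals $u_{k,\ell+1}$ for $\ell\le1$. It equals $u_{12}$ at $(0,2)$, $u_{13}$ at $(0,3)$, and $\min\{u_{22},u_{13}\}$ at $(1,2)$.

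Put $s=u_{12}$ and $t=u_{02}-u_{11}$. Apply \eqref{eq:L} and normalize again. To leading order, the next deviation is $\eps u'$, where
\begin{equation}\label{eq:limit}
\begin{gathered}
u_{02}'=2s,\qquad t'=\tfrac32t+s,\qquad s'=-\tfrac34t+\tfrac32s+\tfrac12\min\{u_{22},u_{13}\},\\
u_{22}'=\tfrac23s'-\tfrac23t+\tfrac49u_{22},\qquad u_{13}'=\tfrac12s'+s+\tfrac12u_{13}.
\end{gathered}
\end{equation}
Let $\xi=u_{22}-s+t/3$, $\eta=u_{13}-s-t/3$ and $z_m=\eps^{1-m}(t,s,\xi,\eta,u_{02})^{\mathsf T}$. These five coordinates determine all the values of $u$ that enter the recursion. For $m\ge2$ we thus have exactly $z_{m+1}=M_a^\eps z_m$, where $a$ is any optimal station at backlog $m$ in configuration $(1,2)$. The matrices $M_a^\eps=M_a+O(\eps)$ do not depend on $m$, and
\[
\renewcommand{\arraystretch}{1.2}
M_1=\begin{pmatrix}\frac32&1&0&0&0\\-\frac{11}{12}&2&\frac12&0&0\\-\frac1{108}&\frac19&\frac5{18}&0&0\\\frac18&\frac16&-\frac14&\frac12&0\\0&2&0&0&0\end{pmatrix},\qquad
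M_2=\begin{pmatrix}\frac32&1&0&0&0\\-\frac7{12}&2&0&\frac12&0\\-\frac{13}{108}&\frac19&\frac49&-\frac16&0\\-\frac1{24}&\frac16&0&\frac14&0\\0&2&0&0&0\end{pmatrix}.
\]
The table gives $z_2=(-\frac12,\frac14,-\frac1{36},\frac1{24},0)^{\mathsf T}+O(\eps)$.

\smallskip\noindent\textbf{Step 3: the sequence $z_m$ is unbounded.}
For a vector $(t,s,\xi,\eta,u_{02})$, let $R=\sqrt{t^2+s^2}$. Consider the cone
\[
R>0,\qquad|\xi|\le R/2,\qquad|\eta|\le R/2,\qquad|u_{02}|\le2R.
\]
It contains $z_2$ for small $\eps$. For $\theta\in\{\frac7{12},\frac{11}{12}\}$ we have $|3-4\theta|=\frac23$, so
\[
(\tfrac32t+s)^2+(2s-\theta t)^2\ge(\tfrac94+\theta^2-\tfrac13)t^2+\tfrac{14}3s^2\ge\tfrac94R^2.
\]
On the cone, either $M_a$ therefore gives $R'\ge\frac32R-\frac14R=\frac54R$. The last three rows give $|\xi'|\le\frac{29}{54}R$, $|\eta'|\le\frac7{12}R$ and $|u_{02}'|\le2R$; for $\eta'$ we use $|t/8+s/6|\le\frac5{24}R$. For small $\eps$, either $M_a^\eps$ then gives
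\[
R'\ge\tfrac65R,\qquad|\xi'|,|\eta'|\le\tfrac35R,\qquad|u_{02}'|\le\tfrac{12}5R.
\]
So the cone is invariant and $z_m$ is unbounded.

\smallskip\noindent\textbf{Step 4: neither decision can persist.}
The eigenvalues of $M_1$ are $0$, $\frac12$ and the roots of $\chi_1$. Those of $M_2$ are $0$, $\frac49$ and the roots of $\chi_2$, where
\[
\chi_1(\zeta)=\zeta^3-\tfrac{34}9\zeta^2+\tfrac{29}6\zeta-1,\qquad
\chi_2(\zeta)=\zeta^3-\tfrac{15}4\zeta^2+\tfrac{35}8\zeta-\tfrac34.
\]
By a change of sign, $\chi_1$ has a root in $(0,0.26)$. Its other two roots have sum in $(0,\frac{34}9)$ and product greater than $1/0.26>(\frac{17}9)^2$. Likewise $\chi_2$ has a root in $(0,0.21)$, and its other roots have sum in $(0,\frac{15}4)$ and product greater than $0.75/0.21>(\frac{15}8)^2$. Each $M_a$ thus has a non-real pair of simple eigenvalues outside the unit circle, with all other eigenvalues strictly inside it.

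The linear form $u_{22}-u_{13}$ does not vanish on an eigenvector of such a pair. Indeed, $M_1$ and $M_2$ agree on its kernel, so otherwise $\chi_1$ and $\chi_2$ would have a common non-real root. But $\chi_2-\chi_1=(2\zeta^2-33\zeta+18)/72$ has only real roots. All these properties persist for $M_a^\eps$ when $\eps$ is small.

Suppose that one station $a$ is optimal in configuration $(1,2)$ for all large $m$. Then eventually $z_{m+1}=M_a^\eps z_m$. By Step 3, $z_m$ has a nonzero component along the non-real pair. Hence
\[
\eps^{1-m}D_m(1,2)=\operatorname{Re}(C\zeta^m)+o(1),\qquad C\ne0,\quad|\zeta|>1,\quad\zeta\notin\mathbb R.
\]
The right side is unbounded both above and below, which contradicts the optimality of $a$ for all large $m$. So $D_m(1,2)$ takes each strict sign infinitely often. Keeping $K+1$ alternating signs and using continuity proves the final assertion.
\end{proof}

\end{document}
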